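# Prediction Error versus Policy Gradient Error: A Sharp Depth Law for Spectrally Normalized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based ReParameterization (RP) policy gradient methods differentiate a model and a critic that were trained only to predict values. Their guarantees, however, assume accurate derivatives. We determine how much derivative accuracy follows from prediction accuracy when the networks use Spectral Normalization (SN). For ReLU networks with $L\ge3$ hidden layers and arbitrary width, the worst-case Jacobian error at root-mean-square prediction error $\varepsilon$ is
$$\Omega_L(\varepsilon)=\min_{0\le\alpha<1/2}\Big(\frac{\varepsilon^{\alpha}}{\cos^L(\pi\alpha)}\Big)^{1/(1+\alpha)},$$
up to a fixed power of $\log(1/\varepsilon)$, uniformly in $L$. The worst-case bias of the RP gradient computed on real samples is $\Omega_L(\varepsilon)^2$ in the same sense. In particular, accurate predictions force accurate gradients if and only if $L=o(\log^2(1/\varepsilon))$. The upper bound rests on a sharp inequality: the norm of $u\mapsto\max(u,0)$ on the homogeneous Sobolev space of order $1+\alpha$ is exactly $1/\cos(\pi\alpha)$. The lower bound is a network of alternating Hilbert transforms and ReLUs, which attains this growth per layer for all $\alpha$ at once.

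## 1 Introduction

Model-based RP policy gradient methods improve a policy by backpropagating the return through a learned transition model and a learned critic (Heess et al., 2015; Clavera et al., 2020). Both networks are fitted by squared losses on their values, but the policy update uses their derivatives. A function can be uniformly small and still be steep, so it is not clear why a good fit should give a good update.

Zhang et al. (2023) analyzed these methods and proposed SN to control the gradient variance. Their bias and convergence bounds are stated in terms of the Jacobian errors $\epsilon_f$ of the model and $\epsilon_v$ of the critic, which the default algorithm neither observes nor minimizes. They argue informally that finite differences should bound these errors by the squared loss and some measure of network complexity, and they leave the form of such a bound open. The Lipschitz constant cannot be that measure. A triangle wave of height $\varepsilon$ on an interval is a 1-Lipschitz ReLU network with one hidden layer, and its slope has magnitude one almost everywhere.

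We show that under SN the right measure is depth, and we find the dependence on it up to logarithmic factors. There are three findings.

1. The worst-case Jacobian error is $\Omega_L(\varepsilon)$. In each input direction, the upper bound is free of the widths and of the input and output dimensions. Both errors are measured under the same distribution, whose density need not be bounded below.
2. The worst-case bias of the RP estimator on real samples is $\Omega_L(\varepsilon)^2$. It is about $\varepsilon^{2/3}$ at fixed depth and stops vanishing at depth of order $\log^2(1/\varepsilon)$.
3. The method has a convergence guarantee stated in terms of on-policy prediction errors, with no assumption on the accuracy of the learned derivatives.

Thus SN has a second role besides variance reduction. At moderate depth it makes training on values sufficient for learning gradients, which a bound on the Lipschitz constant alone does not.

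## 2 Background

**Reinforcement Learning.** States evolve by $s_{i+1}=f(s_i,a_i)+\xi_i$ and actions are $a_i=\pi_\theta(s_i,\varsigma_i)$. The two noise sequences are i.i.d. and independent, and $\xi_i=0$ is allowed. Write $x=(s,a)\in\mathbb R^d$. For a reward $r$, a discount $\gamma\in(0,1)$ and an initial law $\zeta$, let
$$V_\theta(s)=\mathbb E\Big[\sum_{i\ge0}\gamma^ir(x_i)\,\Big|\,s_0=s\Big],\qquad Q_\theta(x)=r(x)+\gamma\,\mathbb EV_\theta(f(x)+\xi),\qquad J(\theta)=\mathbb E_\zeta V_\theta.$$
We assume that these are finite. We write $D$ for the Jacobian and $\|\cdot\|$ for Euclidean and operator norms. The positive constants $c,C$ are universal unless stated otherwise.

**Spectral Normalization.** Let $\sigma(z)=\max(z,0)$, applied coordinatewise. The class $\mathcal N_L$ consists of the maps
$$A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,$$
where each $A_j$ is affine with linear part of norm at most one (Miyato et al., 2018). Widths and biases are arbitrary. A network whose spectral norms have product at most $\Lambda$ belongs to $\Lambda\mathcal N_L$. We use the following elementary facts.

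- For given input and output dimensions, $\mathcal N_L$ is symmetric and convex. To form $\lambda N+(1-\lambda)N'$, run the networks in parallel and scale both ends by $\sqrt\lambda$ and $\sqrt{1-\lambda}$.
- Depths add under composition, and $\mathcal N_L\subset\mathcal N_{L+1}$ for $L\ge1$.
- If $N\in\mathcal N_L$ and $\lambda>0$, then $N(\lambda\,\cdot)/\lambda\in\mathcal N_L$.
- Linear maps of norm at most $1/2$ belong to $\mathcal N_1$, since $z=\sigma(z)-\sigma(-z)$.

**Input Distributions.** For a probability density $p$ and a unit vector $v$, let $\mathrm{TV}_v(p)$ be the total variation of the distributional derivative $\partial_vp$. It equals $2$ for the uniform law on $[0,1]$. It is at most $1/\tau$ for any law convolved with $N(0,\tau^2I)$, in any dimension.

## 3 Model-Based RP Gradient Estimation

We study the estimator that evaluates model derivatives on real samples. It is used in SVG (Heess et al., 2015) and is called RP-DR by Zhang et al. (2023).

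Fix an unroll length $h\ge1$ and a start law $\mu$. Draw $s_0\sim\mu$ and a real trajectory $x_0,\dots,x_h$. Let $P_i=(I;D_s\pi_\theta)$ and $B_i=(0;D_\theta\pi_\theta)$ be the stacked Jacobians at $(s_i,\varsigma_i)$. Given a model $\hat f$ and a critic $\hat Q$, put
$$\hat X_0=B_0,\qquad \hat X_{i+1}=P_{i+1}D\hat f(x_i)\hat X_i+B_{i+1},\qquad \hat G=\sum_{i<h}\gamma^iDr(x_i)\hat X_i+\gamma^hD\hat Q(x_h)\hat X_h. \tag{1}$$
Let $X_i$ and $G^*$ be the same quantities with $(f,Q_\theta)$ in place of $(\hat f,\hat Q)$. Then $X_i=dx_i/d\theta$, and $G^*$ is what an exact differentiable simulator with an exact critic would return.

We say that $(\hat f,\hat Q)$ has *prediction error at most $\varepsilon$* if
$$\max_{i<h}\mathbb E\|\hat f(x_i)-f(x_i)\|^2\le\varepsilon^2,\qquad \mathbb E|\hat Q(x_h)-Q_\theta(x_h)|^2\le\varepsilon^2. \tag{2}$$
For centered noise, the first quantity is the excess squared loss of the model on on-policy data.

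## 4 Main Results

Proofs are in Appendix A. Throughout, $\varepsilon\in(0,1]$, $\ell=\log(e/\varepsilon)$, and
$$\Omega_L(\varepsilon)=\min_{0\le\alpha<1/2}\big(\varepsilon^\alpha\sec^L(\pi\alpha)\big)^{1/(1+\alpha)}.$$
The first theorem concerns the difference $e$ between a network and its target. The target may be smooth, another network, or a sum of the two.

**Theorem 4.1 (Jacobian Error).**

*(a) Let $L\ge1$ and $e=\Lambda N+g$, where $N\in\mathcal N_L$ and both $g$ and $Dg$ are $\Lambda$-Lipschitz. Let $p$ be a density, $v$ a unit vector, and $\max\{1,\mathrm{TV}_v(p)\}\le M<\infty$. If $\|e\|_{L^2(p)}\le\Lambda\varepsilon/M$, then*
$$\|De\,v\|_{L^2(p)}\le C\Lambda\,\Omega_{L+1}(\varepsilon)\le C\Lambda\,\ell\,\Omega_L(\varepsilon).$$

*(b) For every $L\ge3$ and $\varepsilon\in(0,1]$, there is a network $\varphi:\mathbb R\to\mathbb R$ in $\mathcal N_L$ with*
$$\sup_{\mathbb R}|\varphi|\le\varepsilon,\qquad \|\varphi'\|_{L^2(0,1)}\ge c\,\ell^{-7}\,\Omega_L(\varepsilon).$$

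Summing (a) over a basis bounds the full Jacobian at the cost of a factor $\sqrt d$. Optimizing over $\alpha$ gives the following regimes as $\varepsilon\to0$.

| Depth | $\Omega_L(\varepsilon)$ |
|---|---|
| $L$ fixed | $\Theta(\varepsilon^{1/3}\ell^{2L/3})$ |
| $L/\ell\to\lambda\in[0,\infty)$ | $\varepsilon^{E(\lambda)+o(1)}$, where $E(\lambda)=\sup_\alpha\frac{\alpha+\lambda\log\cos\pi\alpha}{1+\alpha}$ |
| $L/\ell\to\infty$ | $\exp\big(-(1+o(1))\,\ell^2/(2\pi^2L)\big)$ |

The depth at which the guarantee disappears can be located with no logarithmic loss.

**Corollary 4.2 (Critical Depth).** *Let $\varepsilon\to0$ and $L=L(\varepsilon)$. If $L=o(\ell^2)$, then $\Omega_{L+1}(\varepsilon)\to0$. If $L\ge\lambda\ell^2$ for a fixed $\lambda>0$, then for small $\varepsilon$ some $\varphi\in\mathcal N_L$ satisfies $\sup_{\mathbb R}|\varphi|\le\varepsilon$ and $|\varphi'|\ge c_\lambda>0$ almost everywhere on $[0,1]$.*

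The secant comes from a single ReLU. For $u$ in the Sobolev space $H^\nu(\mathbb R^n)$, write $[u]_\nu^2=(2\pi)^{-n}\int\|\omega\|^{2\nu}|\hat u(\omega)|^2d\omega$.

**Theorem 4.3 (Norm of the ReLU).** *Let $0<\alpha<1/2$ and $n\ge1$. Every real $u\in H^{1+\alpha}(\mathbb R^n)$ satisfies*
$$[\sigma(u)]_{1+\alpha}\le\sec(\pi\alpha)\,[u]_{1+\alpha},$$
*and no smaller constant is valid.*

**Remark 4.4.** Normalized affine layers do not increase this seminorm, so a network multiplies it by at most $\sec^L(\pi\alpha)$. This is the moment generating function of an $L$-step random walk with step density $1/(2\pi\cosh(z/2))$. The upper bound in Theorem 4.1 is a Chernoff bound for that walk, with position interpreted as log-frequency. The lower bound builds a network that carries out the walk.

We now turn to policy gradients. The next assumption concerns the control problem only.

**Assumption 4.5 (Regular Problem).** *There is $\Lambda\ge1$ such that:*

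1. *The functions $f$, $r$, $(\theta,s)\mapsto\pi_\theta(s,\varsigma)$ and $(\theta,s)\mapsto V_\theta(s)$ are $C^1$ and $\Lambda$-Lipschitz. The maps $Df$, $Dr$ and $s\mapsto D_sV_\theta(s)$ are $\Lambda$-Lipschitz.*
2. *For $i\le h$, the input $x_i$ has a density $p_i$ with $\mathrm{TV}_v(p_i)\le\Lambda$ for all unit $v$.*
3. *For $i\le h$ and scalar $g\in C_c^\infty(\mathbb R^d)$, we have $\|\mathbb E[Dg(x_i)X_i]\|\le\Lambda\|g\|_{L^2(p_i)}$.*

The expectation in condition 3 is $\nabla_\theta\mathbb Eg(x_i)$ with $\mu$ held fixed. The condition therefore follows from the likelihood ratio formula and Cauchy–Schwarz when the policy score has bounded second moment. Gaussian policies of fixed variance are an example.

**Theorem 4.6 (Gradient Bias).**

*(a) Under Assumption 4.5, let $L\ge1$ and let $\hat f,\hat Q\in\Lambda\mathcal N_L$ have prediction error at most $\varepsilon$. Then*
$$\|\mathbb E\hat G-\mathbb EG^*\|+\mathbb E\|\hat G-G^*\|^2\le C\,\Omega_{L+1}(\varepsilon)^2\le C\,\ell^2\,\Omega_L(\varepsilon)^2,$$
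*where $C$ depends only on $\Lambda,h,d$.*

*(b) For each $h\ge2$ and $\gamma\in(0,1)$, there is a regular problem with scalar state and action, stable linear dynamics and a Gaussian policy, with the following property. For all $L\ge3$ and $\varepsilon\le\varepsilon_0$, some $\hat f\in\mathcal N_L$ with $\sup|\hat f-f|\le\varepsilon$, used with the exact critic, has*
$$|\mathbb E\hat G-\mathbb EG^*|\ge c\,\ell^{-14}\,\Omega_L(\varepsilon)^2.$$
*Here $c$ and $\varepsilon_0$ depend only on $h,\gamma$. The bias can stay bounded away from zero as $\varepsilon\to0$ if $L\ge\lambda\ell^2$, or if $\hat f$ is only required to be a 1-Lipschitz ReLU network with one hidden layer.*

**Remark 4.7.** The bias is the square of the Jacobian error, whereas the bound of Zhang et al. (2023) is linear in $\epsilon_f$ and $\epsilon_v$. Terms containing one Jacobian error average out to $O(\varepsilon)$. Products of errors at consecutive steps need not average out, because the two steps share a state.

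Finally, we bound the convergence rate. Let
$$\mu_\theta=(1-\gamma^{h+1})\sum_{j\ge0}\gamma^{j(h+1)}\,\mathrm{Law}_\theta(s_{j(h+1)}\mid s_0\sim\zeta).$$
At iteration $t$, fit $\hat f_t,\hat Q_t\in\Lambda\mathcal N_L$ by any method. Compute $\hat G_t$ on a fresh trajectory started from $\mu_{\theta_t}$, and set $\theta_{t+1}=\theta_t+T^{-1/2}\hat G_t^\top/(1-\gamma^{h+1})$.

**Corollary 4.8 (Convergence Rate).** *Suppose that $J$ is bounded above and has a Lipschitz gradient. Suppose that at each iterate Assumption 4.5 holds with the same $\Lambda$, and the prediction error is at most $\varepsilon_t\in(0,1]$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla J(\theta_t)\|^2\le\frac C{\sqrt T}+\frac CT\sum_{t=1}^T\mathbb E\,\Omega_{L+1}(\varepsilon_t)^4,$$
*where $C$ does not depend on $T$, $L$ or the widths.*

At fixed depth, each error term is $\varepsilon_t^{4/3}$ up to logarithms. Any generalization bound for the two squared errors in (2) can be inserted here.

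## 5 Related Work

**Gradient Accuracy of Learned Models.** Clavera et al. (2020) and Zhang et al. (2023) bound the policy gradient error in terms of derivative errors. Li et al. (2022) and D'Oro and Jaśkowski (2020) change the model loss and the critic loss, respectively, to target derivatives. A recent preprint (arXiv:2612.28750) studies smoothed gradients of kernel regression models and proves an impossibility result off the data support. Our bounds apply to every normalized network, however it was trained.

**Norm-Constrained Networks.** Huster et al. (2018), Anil et al. (2019) and Neumayer et al. (2023) establish limitations of norm-constrained ReLU networks. These include bounds on second-order variation under $\ell_\infty$ constraints and for one hidden layer. Goujon (2026) proves that SN ReLU networks of unbounded depth are dense in the 1-Lipschitz maps. See Murari et al. (2026) for other architectures and arXiv:2612.49038 for depth bounds. Density rules out a depth-free version of Theorem 4.1(a), and Corollary 4.2 locates the transition. Our last layer uses a Gaussian form of the random-sign device of Vardi et al. (2022). Composing folds into a sawtooth follows Telgarsky (2016).

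**Truncation in Sobolev Spaces.** Bourdaud and Meyer (1991) and Oswald (1992) proved that truncation is bounded on $H^\nu$ for $1<\nu<3/2$. Their result would suffice in our argument for the exponent $1/3-o(1)$ at fixed depth. The depth law needs the best constant, which to our knowledge was not known. We use an identity of Musina and Nazarov (2019) and a classical Hardy inequality (Hardy et al., 1952). We transfer the latter to an interval by a Möbius map, as Loss and Sloane (2010) did for orders below one. The operator with kernel $1/(y+z)$ in our construction is the one in Hilbert's inequality.

## 6 Conclusion & Future Work

We determined, up to logarithmic factors, how prediction error translates into Jacobian error and policy gradient bias for SN ReLU networks at every depth $L\ge3$. The results are worst-case statements. The networks in Theorem 4.1(b) may be very wide, and we do not claim that training finds them. The constant in Theorem 4.6(a) can grow exponentially with $h$. The joint law in width and depth remains open, as does the sharp bias of the estimator that differentiates along imagined trajectories.

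## A Proofs

### A.1 Proof of Theorem 4.3: The Inequality

Put $\nu=1+\alpha$ and $\kappa=\Gamma(\nu+\frac12)^2/\pi$. Let $\langle\cdot,\cdot\rangle_\nu$ be the inner product associated with $[\cdot]_\nu$. Theorem 1 of Musina and Nazarov (2019), applied to $v-w$ in dimension one, states the following. If $v,w\in H^\nu(\mathbb R)$ are nonnegative and $vw=0$, then
$$\langle v,w\rangle_\nu=\sin(\pi\alpha)\,\mathcal B(v,w),\qquad \mathcal B(v,w)=\frac{\Gamma(2\nu+1)}\pi\iint\frac{v(x)w(y)}{|x-y|^{1+2\nu}}\,dx\,dy\ge0. \tag{3}$$
We have rewritten their constant using the duplication and reflection formulas.

**Lemma A.1 (Hardy Inequality).** *Let $v\in H^\nu(\mathbb R)$ vanish outside $I=(a,b)$, and let $\rho_I(x)=(x-a)(b-x)/(b-a)$. Then $[v]_\nu^2\ge\kappa\int_Iv^2\rho_I^{-2\nu}$.*

*Proof.* First let $U\in C_c^\infty(0,\infty)$, and let $g$ be its Riemann–Liouville derivative of order $\nu$. Then $\|g\|_2=[U]_\nu$ and
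$$X^{-\nu}U(X)=\frac1{\Gamma(\nu)}\int_0^1(1-t)^{\nu-1}g(tX)\,dt.$$
Since $\|g(t\,\cdot)\|_2=t^{-1/2}\|g\|_2$, Minkowski's inequality gives
$$\kappa\int_0^\infty U^2X^{-2\nu}\,dX\le[U]_\nu^2. \tag{4}$$

By scaling, take $I=(0,1)$. By shrinking the support, mollifying and using Fatou's lemma, take $v\in C_c^\infty(I)$. Set $X=x/(1-x)$ and $U_z(X)=(1-x)^{1-2z}v(x)$.

For $-1/2<z<0$, the quantity $[v]_z^2$ is a constant multiple of $\iint v(x)v(y)|x-y|^{-1-2z}dx\,dy$. We have $dX=dx/(1-x)^2$ and $X-Y=(x-y)/((1-x)(1-y))$, so substitution gives $[U_z]_z^2=[v]_z^2$. Written in the bilinear form $\int|\omega|^{2z}\hat U_z(\omega)\hat U_z(-\omega)\,d\omega$, both sides are analytic on $\operatorname{Re}z>-1/2$. The identity therefore holds at $z=\nu$.

Finally, $\int U_\nu^2X^{-2\nu}dX=\int v^2(x(1-x))^{-2\nu}dx$. Apply (4). ∎

*Proof of the inequality.* Let $u:\mathbb R\to\mathbb R$ be continuous, compactly supported and piecewise linear with finitely many pieces. Write $u_\pm=\sigma(\pm u)$. The set $\{u\ne0\}$ has finitely many components $I$. Define $\rho=\rho_I$ on each of them. By (3), the functions $|u|\mathbf 1_I$ have nonnegative inner products. Lemma A.1 then gives
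$$[u_\pm]_\nu^2\ge\sum_I[u_\pm\mathbf 1_I]_\nu^2\ge\kappa\int u_\pm^2\rho^{-2\nu}. \tag{5}$$

Fix $x\in I=(a,b)$. For $y$ in another component, $\rho(y)\le\operatorname{dist}(y,I)$. Evaluating two beta integrals yields
$$\frac{\Gamma(2\nu+1)}\pi\int_{\{u\ne0\}\setminus I}\frac{\rho(y)^{\nu-1/2}}{|x-y|^{1+2\nu}}\,dy\le\kappa\big((x-a)^{-\nu-1/2}+(b-x)^{-\nu-1/2}\big)\le\kappa\,\rho(x)^{-\nu-1/2}.$$
The last step uses $1/\rho(x)=1/(x-a)+1/(b-x)$. Apply Cauchy–Schwarz to $\mathcal B$ with the weight $(\rho(y)/\rho(x))^{\nu-1/2}$ and its reciprocal. Together with (5), this gives
$$\mathcal B(u_+,u_-)\le\Big(\kappa\int u_+^2\rho^{-2\nu}\Big)^{1/2}\Big(\kappa\int u_-^2\rho^{-2\nu}\Big)^{1/2}\le[u_+]_\nu[u_-]_\nu.$$
By (3) and completing the square,
$$[u]_\nu^2\ge[u_+]_\nu^2-2\sin(\pi\alpha)[u_+]_\nu[u_-]_\nu+[u_-]_\nu^2\ge\cos^2(\pi\alpha)[u_+]_\nu^2.$$

Such functions $u$ are dense in $H^\nu(\mathbb R)$ because $\nu<3/2$. Truncation is continuous on $L^2$ and $[\cdot]_\nu$ is lower semicontinuous there, so the inequality extends to $H^\nu(\mathbb R)$.

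In $\mathbb R^n$, the function $\|\omega\|^{2\nu}$ is a constant multiple of $\int_{S^{n-1}}|\omega\cdot v|^{2\nu}dv$. By Plancherel's theorem, $[u]_\nu^2$ is a constant multiple of the integral, over all lines, of the squared seminorm of the restriction of $u$. The inequality follows line by line. Optimality is proved in §A.4. ∎

The one-dimensional inequality also holds for piecewise linear $u$ that equals a constant $b$ outside a compact set, with $[u]_\nu:=[u-b]_\nu$. Indeed, let $\chi\ge0$ be a trapezoid equal to one near the origin. Apply the inequality to $u-b+b\chi(\cdot/R)$, and use $[\chi(\cdot/R)]_\nu^2=R^{1-2\nu}[\chi]_\nu^2\to0$. The case $\alpha=0$ is immediate from $|\sigma(u)'|\le|u'|$.

### A.2 Proof of Theorem 4.1(a)

For $k\ge1$, define $T_L(k)=\min_{0\le\alpha<1/2}k^{-\alpha}\sec^L(\pi\alpha)$. The minimizer satisfies
$$\pi L\tan(\pi\alpha)=\log k,\qquad\text{and hence}\qquad\sec(\pi\alpha)\le1+\log k. \tag{6}$$

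**Lemma A.2 (Critical Frequency).** *There is $k\in[1,1/\varepsilon]$ with $T_L(k)=\varepsilon k$. For this $k$, we have $\Omega_L(\varepsilon)=T_L(k)$, with the same minimizer. Moreover, $\varepsilon^{1/3}\le\Omega_L(\varepsilon)\le1$ and $\Omega_{L+1}(\varepsilon)\le\ell\,\Omega_L(\varepsilon)$.*

*Proof.* Existence follows from continuity, $T_L(1)=1$ and $T_L\le1$. For every $\alpha$,
$$\varepsilon^\alpha\sec^L(\pi\alpha)=(\varepsilon k)^\alpha\,k^{-\alpha}\sec^L(\pi\alpha)\ge T_L(k)^{1+\alpha},$$
with equality at the minimizer. Using that minimizer in $\Omega_{L+1}$, together with (6), gives the last claim. The other two bounds follow from the definition. ∎

*Proof of Theorem 4.1(a).* Fix $\alpha\in[0,1/2)$ and $\delta>0$. Write $\Delta_\delta F(t)=(F(t+\delta)-F(t))/\delta$.

**Step 1: Bound the error on one segment.** Let $I=\{x+tv:0\le t\le\lambda\}$ with $\lambda>\delta$. The tent $\tau(t)=\sigma(\lambda-|t-\lambda|)$ equals $t$ on $[0,\lambda]$. Since $|\hat\tau(\omega)|\le\min(\lambda^2,4/\omega^2)$,
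$$[\tau]_{1+\alpha}^2\le\frac{C\lambda^{1-2\alpha}}{1-2\alpha}\le C\lambda^{1-2\alpha}\sec(\pi\alpha).$$
Let $\Psi(t)=N(x+\tau(t)v)$. For vector-valued functions, we sum the squared seminorms of the coordinates. An affine layer does not increase the seminorm, because it acts as a contraction at each frequency. A ReLU layer multiplies it by at most $\sec(\pi\alpha)$, by §A.1. Hence $[\Psi]_{1+\alpha}\le\sec^L(\pi\alpha)[\tau]_{1+\alpha}$.

Since $|1-(e^{iy}-1)/(iy)|\le2|y|^\alpha$, Plancherel's theorem gives
$$\int_{\mathbb R}\|\Psi'-\Delta_\delta\Psi\|^2\le C\delta^{2\alpha}\lambda^{1-2\alpha}\sec^{2L+1}(\pi\alpha).$$
Along $I$, we also have $\|g'-\Delta_\delta g\|\le\Lambda\delta$. On $[0,\lambda-\delta]$, write $e'=\Delta_\delta e+(e'-\Delta_\delta e)$. On the remaining piece, use $\|e'\|\le2\Lambda$. We obtain
$$\int_I\|De\,v\|^2\le\frac C{\delta^2}\int_I\|e\|^2+C\Lambda^2\Big(\delta^{2\alpha}|I|^{1-2\alpha}\sec^{2L+1}(\pi\alpha)+\delta^2|I|+\delta\Big). \tag{7}$$
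Because of its last term, (7) also holds when $|I|\le\delta$.

**Step 2: Decompose the density into segments.** We use the slicing and coarea formulas for functions of bounded variation (Ambrosio et al., 2000, Chapter 3). On almost every line parallel to $v$, and for almost every level $u>0$, the set $\{p>u\}$ is a finite union of bounded intervals, up to a null set. The number of their endpoints, integrated over levels and lines, equals $\mathrm{TV}_v(p)$.

Write $\int\cdot\,dm(I)$ for summing over these intervals and integrating over levels and lines. Then, for every $F\ge0$,
$$\int\Big(\int_IF\Big)dm(I)=\int Fp,\qquad\int|I|\,dm=1,\qquad\int dm\le M.$$
Hölder's inequality gives $\int|I|^{1-2\alpha}dm\le M^{2\alpha}$. Integrate (7) with $\delta=1/(kM)$ and $k\ge1$. Since $\delta^2\le\delta M\le k^{-2\alpha}$,
$$\|De\,v\|_{L^2(p)}\le C\Lambda\big(\varepsilon k+k^{-\alpha}\sec^{L+1}(\pi\alpha)\big). \tag{8}$$
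Choose $k$ and $\alpha$ from Lemma A.2 at depth $L+1$. ∎

### A.3 Proof of Theorem 4.1(b)

We first describe limits of wide networks. Let $\mathcal H$ be a separable real Hilbert space, where complex spaces are regarded as real. Let $\mathcal K_j$ be the uniform closure of the curves $\iota\circ N:[0,1]\to\mathcal H$, with $N\in\mathcal N_j$ and $\iota:\mathbb R^m\to\mathcal H$ a linear isometry. Put
$$\|F\|_{(j)}=\inf\{\lambda>0:F\in\lambda\mathcal K_j\}.$$
Since $\mathcal N_j$ is convex and symmetric, this is a seminorm where it is finite. It vanishes on constants, is nonincreasing in $j$, and is invariant under $x\mapsto1-x$. For bounded linear $A$, we have $\|AF\|_{(j)}\le\|A\|\|F\|_{(j)}$. The curve $x\mapsto xv$ has seminorm at most $\|v\|$.

**Lemma A.3 (Wide Layers).** *Let $\|F\|_{(j)}<\infty$.*

*(i) Let $\mathcal H=L^2(m)$. If $\sigma_E$ applies $\sigma$ on a measurable set $E$ and the identity elsewhere, then $\|\sigma_EF\|_{(j+1)}\le\|F\|_{(j)}$.*

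*(ii) The scalar curve $R(x)=\|F(x)\|_{\mathcal H}$ satisfies $\|R\|_{(j+1)}\le\sqrt{2\pi}\,\|F\|_{(j)}$.*

*Proof.* (i) The range of $F$ is compact. So $F$ is uniformly approximated by its orthogonal projections onto step functions over finitely many disjoint sets $B$, each contained in $E$ or in its complement. In the orthonormal basis $\mathbf 1_B/\sqrt{m(B)}$, the map $\sigma_E$ acts on each coordinate as $\sigma$ or as the identity. On a bounded set, the identity is a ReLU with a large bias added and then removed. The claim follows because $\sigma_E$ is 1-Lipschitz and positively homogeneous.

(ii) Embed $\mathcal H$ isometrically as a space of centered Gaussian random variables. Apply $\sigma$ and take the expectation, which is a functional of norm one. The result is $R/\sqrt{2\pi}$. ∎

*Proof of Theorem 4.1(b).*

**Step 1: Define the profiles.** For $y>0$, let
$$\psi_0(y)=(1+y)^{-1/2},\qquad\psi_{j+1}(y)=\frac1\pi\int_0^\infty\frac{\psi_j(z)}{y+z}\,dz,\qquad g_j(y)=\sqrt y\,\psi_j(y).$$
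Extend $\psi_j$ by zero to $y\le0$. Let $S_j$ be a sum of $j$ independent variables with density $q(z)=1/(2\pi\cosh(z/2))$. A beta integral gives $\mathbb Ee^{\alpha S_1}=\sec(\pi\alpha)$ for $|\alpha|<1/2$, so $\operatorname{Var}S_1=\pi^2$. Substituting $z=ye^u$ in the recursion shows that
$$g_j(y)=\mathbb E\,g_0(ye^{S_j}). \tag{9}$$
Thus $g_j$ is nondecreasing and takes values in $[0,1]$. By its formula, $\psi_j$ is completely monotone on $(0,\infty)$, and it decreases to zero.

Since $g_0(y)\le\min(1,\sqrt y)$,
$$\beta_j^2:=\int_0^1\psi_j^2=\int_0^\infty g_j(e^{-u})^2du\le2+\mathbb E\,\sigma(S_j)\le2+\pi\sqrt j. \tag{10}$$
For $y>0$, monotonicity gives $(\psi_j(y)-\psi_j(y+z))^2\le\psi_j(y)^2-\psi_j(y+z)^2$. Hence, for $0\le z\le1$,
$$\|\psi_j(z-\cdot)-\psi_j(-\cdot)\|_{L^2(\mathbb R)}^2\le2\int_0^z\psi_j^2\le2\beta_j^2. \tag{11}$$
We may therefore define curves $F_j:[0,1]\to L^2(\mathbb R)$ by
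$$F_j(x)(t)=\int_0^x\big(\psi_j(z-t)-\psi_j(-t)\big)\,dz.$$
Here $x$ is the input and $t$ indexes the neurons.

**Step 2: Determine the signs after a Hilbert transform.** Let $Hu(y)=\frac1\pi\,\mathrm{p.v.}\!\int u(z)/(y-z)\,dz$. This operator is an isometry of $L^2$ and is bounded on $L^4$. Put $b=-H\psi_j$ and $w(y)=\int_0^yb$.

For $y<0$, we have $b(y)=\psi_{j+1}(-y)$. Since $\psi_0\in L^4$, this shows inductively that every $\psi_j$ is in $L^4$. It also shows that $w(y)\le0$ for $y\le0$.

For $y>0$, the antisymmetry of $H$ and the formula $H\mathbf 1_{[0,y]}(z)=-\frac1\pi\log|1-y/z|$ give
$$w(y)=-\frac1\pi\int_0^\infty z^{-1/2}g_j(z)\log|1-y/z|\,dz.$$
Now $\int_0^\infty z^{-1/2}\log|1-y/z|\,dz=2\sqrt y\int_0^\infty\log|1-u^{-2}|\,du=0$. So we may replace $g_j(z)$ by $g_j(z)-g_j(y/2)$. This difference and the logarithm have opposite signs on each side of $z=y/2$. Therefore $w(y)\ge0$, and
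$$-\sigma(-w(y))=w(\min(y,0))\qquad\text{for all }y\in\mathbb R. \tag{12}$$

**Step 3: Advance the profile by one layer.** Applying $H$ in the variable $t$ gives
$$(HF_j(x))(t)=w(x-t)-w(-t)-x\,b(-t).$$
Consider the curve
$$\Theta(x)(t)=\int_0^x\big(\psi_{j+1}(t-z)-\psi_{j+1}(t)\big)\,dz.$$
For $x\in[0,1]$, it is obtained from $HF_j(x)$ as follows.

- For $t<0$, replace the value by zero.
- For $t>1$, keep the value.
- For $0<t<1$, add $w(-t)+x\psi_{j+1}(t)$, which produces $w(x-t)$. Apply $u\mapsto-\sigma(-u)$, and subtract the term just added. By (12), the result is $\Theta(x)(t)$.

The added term is affine in $x$, with slope of norm $\beta_{j+1}$. Lemma A.3(i) gives $\|\Theta\|_{(j+2)}\le\|F_j\|_{(j+1)}+2\beta_{j+1}$.

Comparing derivatives in $x$, we find that, up to a constant vector,
$$F_{j+1}(x)(t)=-\Theta(1-x)(1-t)+x\big(\psi_{j+1}(1-t)-\psi_{j+1}(-t)\big).$$
By (11), it follows that $\|F_{j+1}\|_{(j+2)}\le\|F_j\|_{(j+1)}+4\beta_{j+1}$.

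For the base case, the curve $x\mapsto(\sigma(x-z))_{z\in[0,1]}$ has $\|\cdot\|_{(1)}\le1$. By Taylor's formula, $F_0$ is its convolution with the reflection of the distributional derivative of $\psi_0$. That derivative is a measure of total variation two, so $\|F_0\|_{(1)}\le2$. With (10), we conclude that
$$\|F_n\|_{(n+1)}\le C(n+1)^{5/4}. \tag{13}$$

**Step 4: Extract a scalar oscillation.** For $\omega>0$, let $A(\omega)=\int_0^\infty\psi_n(y)e^{i\omega y}dy$, as an improper integral. By Bernstein's theorem, $\psi_n(y)=\int e^{-uy}\,d\eta(u)$ for a positive measure $\eta$. Abel summation and the inequality $1+z^2\le e^z$ for $z\ge0$ give
$$|A(\omega)|\ge\operatorname{Im}A(\omega)=\int\frac\omega{u^2+\omega^2}\,d\eta(u)\ge\frac{\psi_n(1/\omega)}\omega.$$
The Fourier transform of $F_n(x)$ in $t$ is $A(\omega)(e^{-i\omega x}-1+i\omega x)/(-i\omega)$.

Fix $k\ge1$ and put $m_k=g_n(1/k)k^{-3/2}/9$. On $[k,3k]$, we have $|A(\omega)|/\omega\ge\psi_n(1/k)/(9k^2)=m_k$. A multiplier of modulus at most one therefore turns this transform into $m_k(e^{-i\omega x}-1+i\omega x)$ on $[k,3k]$. Its affine part has slope of $L^2$ norm at most one, and we remove it.

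Next apply the contraction $U\mapsto(U(\omega)-U(\omega+k))/\sqrt2$ from $L^2(k,3k)$ to $L^2(k,2k)$. The resulting curve has norm $m_k\sqrt{2k}\,|\sin(kx/2)|$. Lemma A.3(ii) and (13) yield
$$\Big\|\,x\mapsto\frac{g_n(1/k)}k\,|\sin(kx/2)|\,\Big\|_{(n+2)}\le C(n+1)^{5/4}. \tag{14}$$

**Step 5: Match the Chernoff bound.** We may assume that $L\le\lceil3\ell^2\rceil$. Indeed, $\log\sec(\pi\alpha)\ge\pi^2\alpha^2/2$ implies $\Omega_L(\varepsilon)\ge1/2$ at that depth, and larger depths then follow from $\mathcal N_L\subset\mathcal N_{L+1}$.

Take $k$ from Lemma A.2. Set $y=\log k\le\ell-1$, $n=L-3$ and $m=L-2$. Let $q_m$ be the density of $S_m$. Since $g_0(e^{-z})=(1+e^z)^{-1/2}\ge q(z)$, equation (9) gives $g_n(1/k)\ge q_m(y)$.

Let $\alpha$ be the minimizer in $T_m(k)$, and define the tilted density $\tilde q(z)=q_m(z)e^{\alpha z}\cos^m(\pi\alpha)$. By (6), it has mean $y$ and variance $\pi^2m\sec^2(\pi\alpha)\le\pi^2L\ell^2$. It is log-concave, since $q$ is and convolution preserves log-concavity. Jensen's inequality and the Gaussian upper bound on entropy give
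$$\log\tilde q(y)\ge\int\tilde q\log\tilde q\ge-\tfrac12\log(2\pi e\cdot\pi^2L\ell^2).$$
Also, $q_m(y)=T_m(k)\tilde q(y)$ and $T_L(k)\le\sec^2(\pi\alpha)T_m(k)\le\ell^2T_m(k)$. Hence
$$\frac{g_n(1/k)}k\ge\frac{c\,T_L(k)}{k\sqrt L\,\ell^3}=\frac{c\,\varepsilon}{\sqrt L\,\ell^3}.$$
By (14) and $L\le4\ell^2$, the function $\varphi_0(x)=c_1\varepsilon\ell^{-7}|\sin(kx/2)|$ lies in $\mathcal K_{L-1}$ for a universal $c_1\in(0,1/2]$. Since $\int_0^1\cos^2(kx/2)\,dx\ge1/3$ and $\varepsilon k=\Omega_L(\varepsilon)$,
$$\|\varphi_0'\|_{L^2(0,1)}\ge c\,\ell^{-7}\Omega_L(\varepsilon).$$

The $L^2$ norm of the derivative is lower semicontinuous under uniform convergence. So some finite network $N\in\mathcal N_{L-1}$ has $\sup_{[0,1]}|N|\le\varepsilon$ and $\|N'\|_{L^2(0,1)}\ge\frac12\|\varphi_0'\|_{L^2(0,1)}$. Finally, $\operatorname{clip}(x)=\sigma(x)-\sigma(x-1)$ belongs to $2\mathcal N_1$. Thus $\varphi=\frac12N\circ\operatorname{clip}$ belongs to $\mathcal N_L$ and has the required properties. ∎

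### A.4 Proof of Theorem 4.3: Optimality

Fix $\alpha\in(0,1/2)$, and suppose that the one-dimensional inequality holds with a constant $K<\sec(\pi\alpha)$. Testing on nonnegative functions shows that $K\ge1$. Repeat the proof of (8) with this constant, the uniform density on $[0,1]$, and $k=(K^L/\varepsilon)^{1/(1+\alpha)}$. Every scalar $\varphi\in\mathcal N_L$ with $\sup|\varphi|\le\varepsilon$ then satisfies
$$\|\varphi'\|_{L^2(0,1)}\le C_\alpha(\varepsilon^\alpha K^L)^{1/(1+\alpha)}.$$
Now take $k_L=\exp(\pi L\tan\pi\alpha)$ and $\varepsilon=T_L(k_L)/k_L$. Then $\ell=O(L)$, and Lemma A.2 shows that $\alpha$ is the minimizer in $\Omega_L(\varepsilon)$. The bound above equals
$$C_\alpha(K\cos\pi\alpha)^{L/(1+\alpha)}\,\Omega_L(\varepsilon).$$
For large $L$, this contradicts Theorem 4.1(b).

In $\mathbb R^n$, use $u(x_1)\chi(x'/R)$ with $\chi\ge0$ smooth, nonzero and compactly supported. Its squared seminorm divided by $R^{n-1}$ tends to $\|\chi\|_2^2[u]_{1+\alpha}^2$, by dominated convergence in frequency. The same holds for its positive part. So the constant is optimal in every dimension. ∎

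### A.5 Proof of Corollary 4.2

We use $\cos z\ge e^{-z^2}$ on $[0,\pi/3]$. For the first claim, take $\alpha=\min\{1/4,(\ell-1)/(2\pi^2(L+1))\}$. Then $\varepsilon^\alpha\sec^{L+1}(\pi\alpha)\le e^{-\alpha(\ell-1)/2}$, which tends to zero when $L=o(\ell^2)$.

For the second claim, note that projection of $\mathbb R^2$ onto a half-plane is one normalized layer on any bounded set. Let $m\ge3$ and $\vartheta_i=\pi(1-i/m)$. Starting from $(t,0)$, project successively onto the half-planes with polar angles in $[\vartheta_i-\pi,\vartheta_i]$, for $i=1,\dots,m$. The positive ray stays fixed. At each step, the other ray turns by $\pi/m$ and shrinks by $\cos(\pi/m)$. The result is $\sigma(t)+\varrho\,\sigma(-t)$, where $\varrho=\cos^m(\pi/m)\ge e^{-\pi^2/m}$.

Precede this map by $t\mapsto\varrho t-(1-\varrho)\sigma(-t)$, which takes one layer by convexity. We obtain $\varrho|t|$ with $m+1$ layers.

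Compose $j=\lceil\log_2(1/\varepsilon)\rceil\le2\ell$ such folds, each centered at the midpoint of the current range. On $[0,1]$, the result has height at most $2^{-j}\le\varepsilon$ and slope $\pm\varrho^j$. Choose $m=\lfloor(L-1)/j\rfloor-1$. For small $\varepsilon$, we have $m\ge\max\{3,L/(2j)\}$, so $\varrho^j\ge e^{-8\pi^2/\lambda}$. One more layer clips the input, as in §A.3. ∎

### A.6 Proof of Theorem 4.6

*Proof of (a).* Constants here depend only on $\Lambda,h,d$. Write $Q=Q_\theta$, $e=\hat f-f$, $e_Q=\hat Q-Q$ and $Y_i=\hat X_i-X_i$. Define the row vector $u(x)=\mathbb E\,D_sV_\theta(f(x)+\xi)$. It is bounded by $\Lambda$ and is $\Lambda^2$-Lipschitz. Differentiating the Bellman relations gives
$$DQ=Dr+\gamma\,u\,Df,\qquad\mathbb E[DQ(x_{i+1})P_{i+1}\mid\mathcal F_i]=u(x_i), \tag{15}$$
where $\mathcal F_i$ contains all randomness up to the choice of $a_i$.

**Step 1: Bound the error along a trajectory.** By (15), both $Q$ and $DQ$ are Lipschitz. Theorem 4.1(a) thus applies to $e$ and to $e_Q$. With $\Omega=\Omega_{L+1}(\varepsilon)$, it gives
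$$\max_{i<h}\|De(x_i)\|_{L^2}+\|De_Q(x_h)\|_{L^2}\le C\Omega. \tag{16}$$
The matrices $X_i$ and $\hat X_i$ are bounded by $C$. From (1), $Y_0=0$ and
$$Y_{i+1}=P_{i+1}\big(Df(x_i)Y_i+De(x_i)\hat X_i\big). \tag{17}$$
Hence $\|Y_i\|_{L^2}\le C\Omega$. Moreover,
$$\hat G-G^*=\sum_{i<h}\gamma^iDr(x_i)Y_i+\gamma^hDQ(x_h)Y_h+\gamma^hDe_Q(x_h)\hat X_h. \tag{18}$$
This proves $\mathbb E\|\hat G-G^*\|^2\le C\Omega^2$.

**Step 2: Bound the bias.** Equations (15) and (17) give
$$\gamma\,\mathbb E[DQ(x_{i+1})Y_{i+1}]=\mathbb E[(DQ-Dr)(x_i)Y_i]+\gamma\,\mathbb E[u(x_i)De(x_i)\hat X_i].$$
Multiply by $\gamma^i$, sum over $i<h$, and use (18). The sum telescopes to
$$\mathbb E[\hat G-G^*]=\sum_{i<h}\gamma^{i+1}\mathbb E[u(x_i)De(x_i)\hat X_i]+\gamma^h\mathbb E[De_Q(x_h)\hat X_h].$$
Split $\hat X_i=X_i+Y_i$. By (16) and Cauchy–Schwarz, the terms containing $Y_i$ are at most $C\Omega^2$.

Condition 3 of Assumption 4.5 extends to locally Lipschitz $g$ with $g,Dg\in L^2(p_i)$. To see this, cut off and mollify $g$, and use that $x_i$ has a density and $X_i$ is bounded. Apply the condition to $g=e_Q$ and to $g=ue$. Since $\|u\,De-D(ue)\|\le\Lambda^2\|e\|$ almost everywhere, the terms containing $X_i$ are at most $C\varepsilon$. Finally, $\varepsilon\le\Omega^2$ by Lemma A.2. ∎

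*Proof of (b).* Take
$$f(s,a)=\frac{s+a}4,\qquad\xi=0,\qquad a=\theta+\varsigma,\quad\varsigma\sim N(0,1),\qquad r(s,a)=s.$$
Let $\theta=0$ and $\mu=\zeta=N(0,1/15)$. This law is stationary, so $\mu=\mu_\theta$. The functions $V_\theta$ and $Q_\theta$ are affine, with $\partial_sQ_\theta=(1-\gamma/4)^{-1}>0$. Each $x_i$ is a nondegenerate Gaussian. Assumption 4.5 therefore holds.

Let $\varphi$ be 1-Lipschitz with $\sup|\varphi|\le\varepsilon$, and set
$$\hat f(s,a)=f(s,a)+\tfrac18\varphi(s)+\tfrac18\varphi(f(s,a)).$$
Then $\hat f$ is 1-Lipschitz and $|\hat f-f|\le\varepsilon$. The map $\frac43f$ has norm below $1/2$. By convexity, $\hat f\in\mathcal N_L$ whenever $\varphi\in\mathcal N_L$.

Put $z_i=\varphi'(s_i)/8$. The state component $y_i$ of $\hat X_i$ satisfies $y_0=0$ and
$$y_{i+1}=\big(\tfrac14+z_i+\tfrac14z_{i+1}\big)y_i+\tfrac14(1+z_{i+1}).$$
Thus $\hat G-G^*$ is a polynomial in $z_1,\dots,z_h$ with nonnegative coefficients and no constant term. It has degree at most two in each variable. Since $h\ge2$, the coefficient of $z_1^2$ is positive.

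The vector $(s_1,\dots,s_h)$ is a nondegenerate Gaussian. If a monomial has degree one in some $z_i$, integration by parts in $s_i$ bounds its expectation by $C\varepsilon$ in absolute value. Every other monomial is nonnegative. Therefore
$$\mathbb E[\hat G-G^*]\ge c\,\|\varphi'\|_{L^2(0,1)}^2-C\varepsilon,$$
with constants depending only on $h,\gamma$.

Take $\varphi$ from Theorem 4.1(b). Since $\ell^{-14}\Omega_L(\varepsilon)^2\ge\ell^{-14}\varepsilon^{2/3}$, the term $C\varepsilon$ is absorbed for small $\varepsilon$, uniformly in $L$. For the last two claims, take $\varphi$ from Corollary 4.2, or take a triangle wave of height $\varepsilon$ and slope $\pm1$ on $[0,1]$, extended by constants. ∎

### A.7 Proof of Corollary 4.8

Differentiating $V_\theta(s)=\mathbb E[\sum_{i<h}\gamma^ir(x_i)+\gamma^hQ_\theta(x_h)\mid s_0=s]$ in $\theta$ gives
$$D_\theta V_\theta(s)=\mathbb E[G^*\mid s_0=s]+\gamma^{h+1}\,\mathbb E[(D_\theta V_\theta)(s_{h+1})\mid s_0=s].$$
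Since $D_\theta V_\theta$ is bounded, we can iterate this identity and average over $\zeta$. The result is $\mathbb E_{\mu_\theta}G^*=(1-\gamma^{h+1})\nabla J(\theta)^\top$. An occupancy measure of the same form appears in the multi-step policy gradient theorem of DeWeese and Qu (2026).

By Theorem 4.6(a), the update direction has conditional bias $b_t\le C\,\Omega_{L+1}(\varepsilon_t)^2$, and its norm is bounded by $C$. Smoothness of $J$ and the inequality $\langle v,v+w\rangle\ge(\|v\|^2-\|w\|^2)/2$ give
$$\mathbb EJ(\theta_{t+1})\ge\mathbb EJ(\theta_t)+\frac1{2\sqrt T}\,\mathbb E\big[\|\nabla J(\theta_t)\|^2-b_t^2\big]-\frac CT.$$
Summing over $t$ and using $\sup J<\infty$ proves the claim. ∎
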